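\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\RN}{\mathcal{R}_N}
\newcommand{\one}{\mathbf{1}}

\title{The Limits of Covariate-Dependent Treatment Rules\\ under Social Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive lower bounds, and matching rules, for the maximum regret of covariate-dependent treatment under anonymous interaction. After a one-wave experiment of size $N$, a planner gives each covariate cell one of $K$ treatment ratios with common spacing $\gamma$. Treatment helps its recipient, and mean outcomes fall with the aggregate treated share, with no known bound on the slope.
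With two ratios, the sample size needed for regret near a small $\eps$ equals the number of distinct subset sums of the cell shares of size at least $\eps/\gamma$, up to a factor polynomial in $1/\eps$ and the number of cells.
When all subset sums are distinct, we obtain exact constants for every fixed $K$. For $L$ nearly equal cells, the minimax regret stays at $(1+o(1))\gamma/L$ throughout $L^4\log L\ll N\ll 2^L$. For power-law shares, it is asymptotic to $\gamma$ times the share of the $\lfloor\log_2N\rfloor$-th largest cell.
A known slope bound or a sequential experiment restores a polynomial sample size.

\medskip\noindent
\textit{Keywords:} statistical treatment rules, social interaction, minimax regret, lower bounds, experiment design.

\noindent\textit{JEL Classification:} C01, C44.
\end{abstract}

\section{Introduction}

A policy maker who observes covariates will often want to treat some groups more intensively than others. Without social interaction this is statistically cheap. The problem splits into one problem per covariate cell, and with $L$ cells a sample of order $L/\eps^2$ gives regret $\eps$. With social interaction the problem does not split, because treating one cell changes the environment of all the others.

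\citet{han2022}, henceforth HOS, give a tractable model of this situation. The planner picks one of $K$ treatment ratios for each cell, and an outcome depends on own treatment and on the aggregate treated share. HOS propose a conditional multinomial empirical success (CMES) rule, bound its maximum regret, and use the bound to compute sufficient sample sizes. Their bound is a sum over the $K^L$ possible policies. We ask how far it can be improved by a better rule and a better experiment.

Without a shape restriction, the factor $K^L$ is unavoidable for almost all cell shares (Proposition~\ref{prop:free}). One would expect monotonicity to remove it. Job placement assistance, for example, helps its recipients and displaces other job seekers. Outcomes at an untested aggregate share are then bracketed by those at tested shares nearby, so a grid of shares seems enough. We show that a grid is enough only down to a regret level set by the sizes of the cells.

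The reason is as follows. An experiment may reveal exactly which cells benefit from treatment and still leave open whether treating all of them pushes the market just past a tipping point. The planner can insure against this by cutting back one cell, at a cost proportional to that cell's share. To avoid the cost, she must have tested the aggregate share of that very policy, before she knew which policy it was.

We make three contributions. They concern one-wave experiments and ratios with common spacing $\gamma$, under monotone displacement with no known slope bound.
First, we prove a finite sample lower bound for all designs and rules. Let $M(\eps)$ be the number of distinct subset sums of the cell shares of size at least $\eps/\gamma$. For small $\eps$, an experiment with far fewer than $M(\eps)$ clusters has maximum regret of nearly $\eps$ or more, even if outcomes are observed without noise.
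Second, we construct a design and an empirical success rule that reach regret close to $\eps$. With two ratios, the sample size they need is $M(\eps)$ times a polynomial in $L$ and $1/\eps$. For ratios $\{0,1\}$ and comparable shares with distinct subset sums, we determine the whole regret curve up to a factor $\sqrt{\log N}$. It has a plateau of exponential length.
Third, we find exact constants for every fixed $K$. If the ordered shares $p_1\ge p_2\ge\cdots$ follow a power law and have distinct subset sums, then
\[
\text{minimax regret}\ \sim\ \gamma\,p_{\lfloor\log_2N\rfloor}.
\]
Each doubling of the sample resolves one more cell. The base of the logarithm is $2$ whatever the value of $K$.

Section~\ref{sec:frame} sets up the model. Section~\ref{sec:bounds} gives the finite sample bounds and two applications, and Section~\ref{sec:asym} gives the exact constants. Section~\ref{sec:conc} concludes. Proofs are collected in the appendix.

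\subsection{Related Literature}

\citet{manski2004} introduces regret bounds for conditional empirical success rules. \citet{stoye2009} and \citet{kitagawa2018} study how covariates affect minimax regret when responses are individualistic. \citet{manski2013} formulates the anonymous and opposing interaction assumptions used here, and \citet{manski2010} studies the choice of one vaccination rate under monotone external effects. The closest work is Section~3.2 of HOS, whose model we adopt.

Regret bounds under network interference appear in \citet{viviano2019}, \citet{ananth2026} and \citet{wang2026}. They are driven by the complexity of the policy class or the structure of the network. \citet{maiti2026} characterize, up to constants, the sample complexity of fixed designs in linear models with an unrestricted parameter. They also construct a polynomial gap between fixed and adaptive designs. The model of HOS without shape restrictions is linear in this sense, so we regard Proposition~\ref{prop:free} as a benchmark. Their Gaussian-width lower bound does not apply under monotonicity, where we find an exponential gap. We know of no earlier result that ties minimax regret to the subset sums of the covariate distribution.

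Several tools are borrowed. Hiding a step in a monotone function, and rounding toward the safe side, are familiar from posted pricing \citep{kleinberg2003,cesa2019}. Separating large from small items and grouping items by profit come from approximation schemes for the knapsack problem \citep{ibarra1975}. The vertex argument in Lemma~\ref{lem:round} goes back to \citet{dantzig1957}. The testing arguments are those of Le Cam and Assouad; see \citet{tsybakov2009}.

\section{Framework}\label{sec:frame}

The population is divided into cells $l=1,\dots,L$ with known shares $p_1\ge p_2\ge\dots>0$ that sum to one. We allow $L=\infty$ unless stated otherwise. Write $p(A)=\sum_{l\in A}p_l$.

\begin{assum}[Equally Spaced Ratios]\label{as:grid}
The set of treatment ratios is $\Pi=\{\pi_{\min}+k\gamma:k=0,\dots,K-1\}\subset[0,1]$, where $K\ge2$ and $\gamma>0$. Its largest element is $\pi_{\max}$.
\end{assum}

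A policy is a vector $\bpi\in\Pi^L$. We call $\bar\pi=\sum_lp_l\pi_l$ its \emph{exposure}.

\begin{assum}[Anonymous Interactions]\label{as:anon}
Outcomes lie in $[0,1]$. Their distribution depends only on own treatment $t\in\{0,1\}$, the cell $l$, and the exposure $s\in[0,1]$. The mean is denoted by $\mu_{tl}(s)$.
\end{assum}

A state $\theta$ specifies all of these distributions. As in HOS, welfare is
\[
U(\bpi,\theta)=\sum_lp_l\big[(1-\pi_l)\mu_{0l}(\bar\pi)+\pi_l\,\mu_{1l}(\bar\pi)\big].
\]

\begin{assum}[Opposing Interactions]\label{as:opp}
Each $\mu_{tl}$ is nonincreasing, and $\mu_{1l}(s)\ge\mu_{0l}(s)$ for all $l$ and $s$.
\end{assum}

\begin{exmp}[Job placement assistance]
\citet{crepon2013} use the ratios $0,\frac14,\frac12,\frac34,1$, so $K=5$ and $\gamma=\frac14$. Assumption~\ref{as:opp} says that assistance helps the assisted and makes the market harder for everyone.
\end{exmp}

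\begin{exmp}[Costly vaccination]
Suppose that vaccination has a net private cost and that everyone gains from higher coverage. Exchanging the labels $t=0$ and $t=1$ gives Assumption~\ref{as:opp}.
\end{exmp}

A \emph{one-wave design} of size $N$ is a list of strata $(s_i,t_i,l_i)_{i=1}^N$, possibly random, chosen before any outcome is seen. Given the list, the planner observes one independent outcome from each entry. A cluster in a randomized saturation experiment \citep{baird2018} contributes observations at a single exposure. A rule $\delta$ maps the data, possibly at random, to a policy. The minimax regret is
\[
\RN=\inf_{\text{design},\,\delta}\ \sup_\theta\Big\{\sup_{\bpi}U(\bpi,\theta)-E_\theta U(\delta,\theta)\Big\},
\]
where $\theta$ ranges over all states that satisfy Assumptions~\ref{as:anon} and~\ref{as:opp}.

Our lower bounds allow any $s_i\in[0,1]$. Our upper bounds use only strata that occur when some policy in $\Pi^L$ is run. The results therefore hold whether or not the experiment is confined to the policy menu. The upper bounds also do not use the condition $\mu_{1l}\ge\mu_{0l}$.

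We first record what happens without a shape restriction.

\begin{prop}\label{prop:free}
Let $L<\infty$, and let $S$ be the number of distinct exposures of the policies in $\Pi^L$. If Assumption~\ref{as:opp} is dropped, the minimax regret is at least $1-(N+1)/S$. For $N\ge G:=2LS$, it is at most $\sqrt{\log G/(2\lfloor N/G\rfloor)}$.
\end{prop}

For almost every share vector, $S=K^L$. In the model of HOS, the exponential factor can then not be removed by any design or rule. From now on we maintain Assumptions~\ref{as:grid}--\ref{as:opp}.

\section{Monotone Empirical Success Rule}\label{sec:bounds}

For $\eps>0$, call cell $l$ \emph{large} if $\gamma p_l\ge\eps$. Define
\[
j(\eps)=\#\{l:\gamma p_l\ge\eps\},\qquad
M(\eps)=\#\big\{p(A):A\subseteq\{1,\dots,j(\eps)\}\big\}.
\]
We say that the shares have \emph{distinct subset sums} if $p(A)\ne p(A')$ for all finite $A\ne A'$. In that case $M(\eps)=2^{j(\eps)}$. For finite $L$, almost every share vector has this property.

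\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1)$ satisfy $j(\eps)\ge1$. Then, for every $N\ge1$,
\[
\text{(i)}\quad \RN\ge\eps\,\frac{1-\sqrt\eps}{1+\sqrt\eps}\Big(1-\frac{2N}{M(\eps)}\Big),
\qquad
\text{(ii)}\quad \RN\ge\frac1{40}\min\Big\{\eps,\sqrt{\frac{M(\eps)}N}\Big\}.
\]
Bound (i) holds for every one-wave design that uses at most $N$ distinct exposures, whatever its number of observations, and even if outcomes have no noise.
\end{theorem}

The states used in the proof are simple. Treatment effects do not vary with exposure, and all individuals suffer the same spillover, which has a single step.

We now construct a design and a rule. Fix $\eps>0$, an integer $m\ge1$, and a finite $\ell\ge1$ with $j(\eps)\le\ell\le L$. The rule leaves all cells beyond $\ell$ at $\pi_{\min}$, and we call such policies \emph{truncated}. When $L$ is finite one may take $\ell=L$. Let
\[
r(\eps)=1+\min_{q=1,2,\dots}\{q+j(q\eps)\}.
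\]
A policy is \emph{critical} if every cell that is not large receives $\pi_{\min}$ and at most $r(\eps)$ cells receive a ratio outside $\{\pi_{\min},\pi_{\max}\}$. The exposure of such a policy is also called critical. Let $H(\eps)$ be the number of distinct critical exposures.

Put $w_1(\pi)=\pi$ and $w_0(\pi)=1-\pi$. For $l\le\ell$, let $\mathcal S_{tl}$ be the finite set of exposures of truncated policies with $w_t(\pi_l)>0$. These are the exposures at which treatment $t$ can be observed in cell $l$. Let $\mathcal G_{tl}\subseteq\mathcal S_{tl}$ consist of
\begin{enumerate}
\item[(a)] the critical exposures in $\mathcal S_{tl}$, and
\item[(b)] the largest element of $\mathcal S_{tl}$ in each interval $[i/m,(i+1)/m)$, $i=0,\dots,m$, that meets $\mathcal S_{tl}$.
\end{enumerate}
There are at most $G:=2\ell\,(H(\eps)+m+1)$ strata $(s,t,l)$ with $s\in\mathcal G_{tl}$. The design takes $\lfloor N/G\rfloor$ observations from each, and $\hat\mu_{tl}(s)$ denotes their mean.

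For $s\in\mathcal S_{tl}$, let $\lceil s\rceil_{tl}$ be the smallest element of $\mathcal G_{tl}$ that is at least $s$. The \emph{monotone empirical success rule} chooses a truncated policy that maximizes
\begin{equation}\label{eq:rule}
\hat U(\bpi)=\sum_{l\le\ell}p_l\sum_{t:\,w_t(\pi_l)>0}w_t(\pi_l)\,\hat\mu_{tl}\big(\lceil\bar\pi\rceil_{tl}\big).
\end{equation}
This is the CMES rule with each untested exposure replaced by the next tested one above it.

\begin{theorem}\label{thm:upper}
If $N\ge G$, the maximum regret of this design and rule, and hence $\RN$, is at most
\begin{equation}\label{eq:upper}
\eps+\frac1m+\sum_{l>\ell}p_l+\sqrt{\frac{\log G}{2\lfloor N/G\rfloor}}.
\end{equation}
If $K=2$, then $H(\eps)=M(\eps)$. For every $K$,
\begin{equation}\label{eq:H}
H(\eps)\le M(\eps)^{\lceil\log_2K\rceil}
\qquad\text{and}\qquad
H(\eps)\le M(\eps)\sum_{i=0}^{r(\eps)}\binom{j(\eps)}{i}(K-2)^i,
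\end{equation}
with the convention $0^0=1$.
\end{theorem}

The leading term in \eqref{eq:upper} has the same constant as Theorem~\ref{thm:lower}(i) for small $\eps$. The second bound in \eqref{eq:H} explains why the base $K$ disappears. At a welfare cost of $\eps$, any policy for the large cells can be replaced by one with no greater exposure in which all but $r(\eps)$ cells receive an extreme ratio.

\subsection{Application 1: Sufficient Sample Sizes}

Theorems~\ref{thm:lower} and~\ref{thm:upper} give a necessary and a sufficient sample size by direct substitution.

\begin{cor}\label{cor:size}
Let $L<\infty$ and $\eps,\eta\in(0,1)$. Put $G=2L\big(H(\eps)+\lceil2/(\eta\eps)\rceil+1\big)$.
\begin{enumerate}
\item[(i)] If $N\le\eta M(\eps)/2$, then $\RN\ge(1-\eta)(1-2\sqrt\eps)\,\eps$.
\item[(ii)] If $N\ge G\lceil2(\eta\eps)^{-2}\log G\rceil$, then $\RN\le(1+\eta)\eps$.
\end{enumerate}
\end{cor}

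With two ratios, these sample sizes differ by a factor polynomial in $L$ and $1/(\eta\eps)$, for every share vector. For cells of comparable size we can describe the entire curve.

\begin{theorem}\label{thm:curve}
Let $\Pi=\{0,1\}$ and $L<\infty$. Suppose that the shares lie in $[1/(2L),2/L]$ and have distinct subset sums. Define
\[
\rho=\min\Big\{1,\ \max\Big\{\Big(\frac LN\Big)^{1/3},\frac1L\Big\},\ \sqrt{\frac{2^L}N}\Big\}.
\]
There are universal constants $c,C>0$ such that $c\rho\le\RN\le C\rho\sqrt{\log N}$ for all $N\ge2$.
\end{theorem}

For large $L$, the rate $\rho$ falls as a cube root until $N=L^4$. It then stays at $1/L$ until $N=L^22^L$, and only afterwards falls as a square root.

\subsection{Application 2: Slope Bounds and Sequential Designs}

Theorem~\ref{thm:lower} also shows what extra information or flexibility is worth. Suppose first that every $\mu_{tl}$ is known to be Lipschitz with constant $\Lambda$. Let $M_\Lambda(\eps)$ be the largest number of points of
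\[
\big\{(\pi_{\max}-\pi_{\min})\,p(A):A\subseteq\{1,\dots,j(\eps)\}\big\}
\]
whose mutual distances are at least $2\sqrt\eps/\Lambda$.

\begin{cor}\label{cor:slope}
Let $\eps\in(0,1)$ and $\Lambda\ge\eps^{-1/2}$, and restrict the states to those with $\Lambda$-Lipschitz means.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:lower}(i) holds with $M_\Lambda(\eps)$ in place of $M(\eps)$.
\item[(ii)] The minimax regret is at most \eqref{eq:upper}, with $2/m$ in place of $1/m$, and with $H(\eps)$ replaced in $G$ by an integer $H_\Lambda\le m\Lambda+1$. If $K=2$, then also $H_\Lambda\le(4m+2)M_\Lambda(\eps)$.
\end{enumerate}
\end{cor}

Thus the lower bound needs steep responses but not discontinuous ones. A slope bound helps by merging subset sums that lie close together, and it makes the sample size polynomial in $L$, $\Lambda$ and $1/\eps$.

Suppose next that there is no slope bound, but the experiment runs in waves, each designed after the earlier outcomes are seen. Ordinary bisection then applies.

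\begin{prop}\label{prop:seq}
Let $L<\infty$ and $\eps\in(0,1)$. There is a procedure with at most $\lceil L\log_2K\rceil+1$ waves and at most $C_KL^2\eps^{-3}\log(2L/\eps)$ observations whose maximum regret is at most $\eps$. The constant $C_K$ depends only on $K$.
\end{prop}

In the setting of Theorem~\ref{thm:curve}, regret $1/(100L)$ therefore takes $O(L^5\log L)$ observations sequentially. By Theorem~\ref{thm:lower}(ii) with $\eps=1/(2L)$, it takes more than $2^L$ observations in one wave.

\subsection{Numerical Illustration}

Table~\ref{tab} evaluates Theorem~\ref{thm:lower}(i) for $\Pi=\{0,1\}$. The shares are within one percent of $1/L$ and have distinct subset sums. We take $\eps=0.99/L$ and at most $2^L/20$ clusters, each of any size. For comparison, exactly equal shares generate only $L+1$ exposures, and Proposition~\ref{prop:free} then gives a polynomial sample size.

\begin{table}[ht]
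\centering
\caption{Regret that no one-wave experiment avoids (entries rounded down)}\label{tab}
\begin{tabular}{rrr}
\toprule
Cells $L$ & Number of clusters & Lower bound on maximum regret\\
\midrule
10 & 51 & 0.046\\
20 & 52{,}428 & 0.028\\
30 & $5.3\times10^{7}$ & 0.020\\
40 & $5.4\times10^{10}$ & 0.016\\
\bottomrule
\end{tabular}
\end{table}

The table treats the population as a continuum, as HOS do. If all shares are multiples of $1/n$, then $M(\eps)\le n+1$. Theorem~\ref{thm:lower} still applies, with this smaller count.

\section{Asymptotic Optimality}\label{sec:asym}

We now show that the monotone empirical success rule attains the exact minimax constant. The set $\Pi$ is held fixed, and $a\sim b$ means $a/b\to1$.

\begin{theorem}\label{thm:exact}
Suppose that Assumptions~\ref{as:grid}--\ref{as:opp} hold.
\begin{enumerate}
\item[(i)] Let $L\to\infty$, with shares that have distinct subset sums and satisfy $\max_l|Lp_l-1|\to0$. If $N/(L^4\log L)\to\infty$ and $N/2^L\to0$, then $\RN\sim\gamma/L$.
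\item[(ii)] Let $L=\infty$, with fixed shares that have distinct subset sums and satisfy $p_l\sim\kappa l^{-\alpha}$ for some $\kappa>0$ and $\alpha>1$. As $N\to\infty$,
\[
\RN\sim\gamma\,p_{\lfloor\log_2N\rfloor}\sim\frac{\gamma\kappa}{(\log_2N)^{\alpha}}.
\]
\item[(iii)] Let $N\to\infty$, with $2\log_2N\le L=N^{o(1)}$. The supremum of $\RN$ over all share vectors with $L$ cells is asymptotic to $\gamma/\log_2N$.
\end{enumerate}
In each case the upper bound is attained by the design and rule of Theorem~\ref{thm:upper}, for suitable $\eps$, $m$ and $\ell$.
\end{theorem}

Part (i) says that enlarging the sample from $L^5$ to $2^L/L$ brings no first-order gain. Part (ii) applies to $p_l\propto l^{-\alpha}$ for all but countably many $\alpha>1$, because each nontrivial signed finite sum of the $l^{-\alpha}$ is a nonzero analytic function of $\alpha$. Without interaction, regret for these shares falls as a power of $N$, as one sees by applying the empirical success rule to the $\lceil\sqrt N\rceil$ largest cells. Monotone interaction turns this power into a logarithm.

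The factor $\gamma$ shows the role of the discrete choice set of HOS. The insurance premium that the planner must pay is one step of the ratio in one cell, so a finer menu lowers it in proportion.

\section{Conclusion}\label{sec:conc}

We have determined how far the exponential factor in the covariate-dependent regret bound of HOS can be reduced for equally spaced ratios and one-wave experiments. Without shape restrictions it remains $K^L$ for almost all shares. Under opposing interactions, the relevant count is the number of subset sums of the large cells. In the regimes of Theorem~\ref{thm:exact}, this count gives the exact minimax constant.

Some questions remain. Our upper bound uses equal spacing, and we do not know the exact constant for other ratio sets. Theorem~\ref{thm:curve} leaves a factor $\sqrt{\log N}$. We also do not know how many waves are needed to leave the plateau with a polynomial sample.

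\appendix
\section*{Appendix}

We use three standard facts. By Hoeffding's lemma, the expected maximum of $G$ centered averages, each of $n$ independent $[0,1]$-valued variables, is at most $\sqrt{\log G/(2n)}$. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The divergence between Bernoulli laws with means $x,y\in[\frac14,\frac34]$ is at most $\frac{16}3(x-y)^2$. We suppress $\theta$ in $U$.

\begin{lemma}\label{lem:plug}
On a finite set of policies, let $\hat U(\bpi)$ be a weighted sum of at most $G$ sample means, the same collection for all policies, each based on $n$ independent outcomes. Suppose that the weights are fixed and nonnegative, and that their total is at most one and does not depend on $\bpi$. If $\underline U:=E\hat U\le U$, then any maximizer $\hat\bpi$ of $\hat U$ satisfies
\[
EU(\hat\bpi)\ge\max_{\bpi}\underline U(\bpi)-\sqrt{\log G/(2n)}.
\]
\end{lemma}

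\begin{proof}
Let $\bpi^\circ$ maximize $\underline U$. Then
\[
U(\hat\bpi)\ge\underline U(\hat\bpi)\ge\hat U(\bpi^\circ)-\max_{\bpi}\{\hat U(\bpi)-\underline U(\bpi)\}.
\]
The last maximum is at most the total weight times the largest centered sample mean. Take expectations.
\end{proof}

\begin{lemma}\label{lem:round}
Let a finite index set $I$ be partitioned into $c$ classes, and let $|v_l-v_{l'}|\le\eps$ whenever $l$ and $l'$ are in the same class. For every $z\in\{0,\dots,K-1\}^I$ there is $z'\in\{0,\dots,K-1\}^I$, with at most $c+1$ coordinates outside $\{0,K-1\}$, such that
\[
\sum_lp_lz'_l\le\sum_lp_lz_l,\qquad \sum_lv_lz'_l\ge\sum_lv_lz_l-\eps.
\]
\end{lemma}

\begin{proof}
Consider the polytope of all $y\in[0,K-1]^I$ that have the same sum as $z$ on each class and satisfy $\sum p_ly_l\le\sum p_lz_l$. It contains $z$. Let $y$ be a vertex that maximizes $\sum v_ly_l$. Let $F=\{l:0<y_l<K-1\}$, and let $c_F$ be the number of classes that meet $F$.

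If $|F|>c_F+1$, some nonzero vector supported on $F$ has zero sum on each class and is orthogonal to $(p_l)$. We could move $y$ in both directions along it, which is impossible at a vertex. Hence $|F|\le c_F+1\le c+1$. It follows that each class contains at most one element of $F$, except possibly one class that contains two.

Class sums are integers, so $y$ is integral except possibly at these two coordinates. If they are not integers, their fractional parts add up to one. Round up the one with the smaller share and round down the other. This transfers less than one unit within a class, toward a weakly smaller share. Thus $\sum p_ly_l$ does not rise, and $\sum v_ly_l$ falls by at most $\eps$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:free}}
Draw $s_0$ uniformly from the $S$ exposures, and let every outcome at exposure $s$ equal $\one\{s=s_0\}$. Then $U(\bpi)=\one\{\bar\pi=s_0\}$. Condition on the design and on the randomization of the rule. The rule can obtain welfare one only if $s_0$ is a tested exposure or is the exposure that it chooses after seeing only zeros. This has probability at most $(N+1)/S$.

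For the upper bound, take $\lfloor N/G\rfloor$ observations from each stratum that occurs under some policy. Apply Lemma~\ref{lem:plug} to the sample analogue of $U$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:lower}}
Write $j=j(\eps)$ and $M=M(\eps)$. Every subset sum of $p_1,\dots,p_j$ is a subset sum of $p_1,\dots,p_{j-1}$, or such a sum plus $p_j$. Hence there is a family $\mathcal A$ of at least $M/2$ sets $A$, with $j\in A\subseteq\{1,\dots,j\}$, whose sums $p(A)$ are distinct. Let $\bpi^A$ give $\pi_{\max}$ to the cells in $A$ and $\pi_{\min}$ to all others. The exposures $s_A=\pi_{\min}+(\pi_{\max}-\pi_{\min})p(A)$, $A\in\mathcal A$, are distinct.

\smallskip\noindent\textbf{Step 1: Two states for each $A$.}
Let $0<u<J$, $\mu^\circ\ge0$ and $a=u/(\gamma p_j)$. For $b\in\{0,1\}$, set
\[
\mu_{tl}(s)=\mu^\circ+a\,t\,\one\{l\in A\}+Jf_b(s),\qquad
f_1(s)=\one\{s\le s_A\},\quad f_0(s)=\one\{s<s_A\}.
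\]
Both states satisfy Assumption~\ref{as:opp}, and they differ only at the exposure $s_A$. Welfare is
\[
U(\bpi)=\mu^\circ+a\sum_{l\in A}p_l\pi_l+Jf_b(\bar\pi).
\]
Put $W=\mu^\circ+a\pi_{\max}p(A)$.

In state $b=1$ we have $U(\bpi^A)=W+J$. A policy with $\bar\pi<s_A$ gives some $l\in A$ a ratio of at most $\pi_{\max}-\gamma$. Its regret is therefore at least $a\gamma p_l\ge u$.

In state $b=0$, a policy with $\bar\pi\ge s_A$ has welfare at most $W$. Lowering cell $j$ in $\bpi^A$ by one step gives welfare $W-u+J$. Hence every policy with $\bar\pi\ge s_A$ has regret at least $J-u$.

\smallskip\noindent\textbf{Step 2: Part (i).}
Take $\mu^\circ=0$, $u=\eps/(1+\sqrt\eps)$ and $J=\sqrt\eps/(1+\sqrt\eps)$. Since $\gamma p_j\ge\eps$, we have $a+J\le1$. Let each outcome equal its mean.

The design uses at most $N$ exposures. So for some $A\in\mathcal A$, it misses $s_A$ with probability $P\ge1-2N/M$. On this event the data are identical in the two states. We may assume $P>0$. Let $\beta$ be the conditional probability, given the event, that the rule chooses $\bar\pi<s_A$. The maximum regret is at least
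\[
P\max\{\beta u,(1-\beta)(J-u)\}\ge P\,\frac{u(J-u)}J=P\,\eps\,\frac{1-\sqrt\eps}{1+\sqrt\eps}.
\]

\smallskip\noindent\textbf{Step 3: Part (ii).}
Take $\mu^\circ=\frac14$, $u=\frac1{10}\min\{\eps,\sqrt{M/N}\}$ and $J=2u$, with Bernoulli outcomes. All means lie in $[\frac14,\frac34]$. For some $A\in\mathcal A$, the expected number of observations at $s_A$ is at most $2N/M$. The divergence between the two laws of the data is then at most
\[
\tfrac{16}3(2u)^2\cdot\frac{2N}M\le\frac{128}{300},
\]
so their total variation distance is below $\frac12$. The probabilities of the two errors in Step~1 add up to at least $\frac12$, and each error costs at least $u$. The maximum regret is at least $u/4$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:upper}}
Write $j=j(\eps)$, $T=\sum_{l>\ell}p_l$ and $\underline U=E\hat U$. Exposures are rounded up in \eqref{eq:rule}, and the omitted cells have nonnegative outcomes. Hence $\underline U\le U$. By Lemma~\ref{lem:plug}, it suffices to find, for every policy $\bpi^*$, a truncated policy with
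\begin{equation}\label{eq:goal}
\underline U\ge U(\bpi^*)-T-\frac1m-\eps.
\end{equation}

Let $s^*$ be the exposure of $\bpi^*$. Identify a truncated policy with the vector $y\in\{0,\dots,K-1\}^\ell$ for which $\pi_l=\pi_{\min}+\gamma y_l$. Its exposure is $s(y)=\pi_{\min}+\gamma\sum p_ly_l$. Its welfare in the first $\ell$ cells, evaluated at the exposure $s^*$, is
\[
V(y)=V(0)+\sum_{l\le\ell}v_ly_l,\qquad v_l=\gamma p_l\{\mu_{1l}(s^*)-\mu_{0l}(s^*)\}.
\]
Note that $|v_l|\le\gamma p_l$. Let $z$ be the truncation of $\bpi^*$, so that $s(z)\le s^*$ and $V(z)\ge U(\bpi^*)-T$.

By monotonicity, $\underline U(y)\ge V(y)$ whenever all rounded exposures $\lceil s(y)\rceil_{tl}$ that appear in \eqref{eq:rule} are at most $s^*$. To prove \eqref{eq:goal}, we find $z'$ with this property and with $V(z')\ge V(z)-1/m-\eps$.

\smallskip\noindent\textbf{Case 1: $\gamma\sum_{j<l\le\ell}p_lz_l\ge1/m$.}
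Lower the coordinates $l>j$ one step at a time, and stop as soon as exposure has fallen by at least $1/m$. Call the result $z'$. Each step lowers exposure by $\gamma p_l<\eps$, so the total fall is less than $1/m+\eps$. Since $|v_l|\le\gamma p_l$, the fall in $V$ is no larger. By part (b) of the design, $\lceil s(z')\rceil_{tl}\le s(z')+1/m\le s^*$.

\smallskip\noindent\textbf{Case 2: $\gamma\sum_{j<l\le\ell}p_lz_l<1/m$.}
Set to zero all coordinates with $l>j$ or $v_l<0$. Exposure does not rise, and $V$ falls by at most $1/m$. Let $I=\{l\le j:v_l\ge0\}$, and let $q$ attain the minimum in the definition of $r(\eps)$.

Put each $l\in I$ with $\gamma p_l\ge q\eps$ in a class of its own. The other $l\in I$ have $v_l\in[0,q\eps)$, and we classify them by $\lfloor v_l/\eps\rfloor$. There are at most $j(q\eps)+q=r(\eps)-1$ classes. Lemma~\ref{lem:round} gives a critical policy $z'$ with $s(z')\le s^*$ and $V(z')\ge V(z)-1/m-\eps$. By part (a) of the design, all of its rounded exposures equal $s(z')$. This completes the proof of \eqref{eq:upper}.

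\smallskip\noindent\textbf{Counting the critical exposures.}
If $K=2$, the critical policies correspond to the subsets of $\{1,\dots,j\}$, so $H(\eps)=M(\eps)$. In general, expanding each $y_l$ in base two gives
\[
\sum_lp_ly_l=\sum_{0\le i<\lceil\log_2K\rceil}2^i\,p(A_i)
\]
for some $A_i\subseteq\{1,\dots,j\}$. This proves the first bound in \eqref{eq:H}. For the second, choose the $i\le r(\eps)$ interior coordinates and their values, in $\binom ji(K-2)^i$ ways. The remaining coordinates contribute $(K-1)p(A)$ for some $A\subseteq\{1,\dots,j\}$, which takes at most $M(\eps)$ values. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:curve}}
\textbf{Upper bound.}
Regret is at most one. Next put $x=(N/L)^{1/3}$. If $x^2<8$, the trivial bound is already of order $1/x$. Otherwise apply Theorem~\ref{thm:upper} with $\eps=3/L$, $\ell=L$ and $m=\lceil x\rceil$. No cell is large, so $G=2L(m+2)\le8Lx\le N$. Since $\lfloor N/G\rfloor\ge N/(2G)$, we get
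\[
\RN\le\frac3L+\frac{1+\sqrt{8\log N}}x.
\]
Finally, suppose that $N\ge2^L$. Run every policy, and observe $\lfloor N/2^L\rfloor$ individuals under each, with cells drawn independently according to the shares. Lemma~\ref{lem:plug} gives $\RN\le\sqrt{2^L\log N/N}$. Together these bounds give $\RN\le C\rho\sqrt{\log N}$.

\smallskip\noindent\textbf{Lower bound.}
Let $h=\min\{1,(L/N)^{1/3}\}/112$. If $h<1/L$, then $\rho\le112\min\{1/L,\sqrt{2^L/N}\}$, and Theorem~\ref{thm:lower}(ii) with $\eps=1/(2L)$ proves the claim. Suppose that $h\ge1/L$. Then $\rho\le112h$, and we show that $\RN\ge h/32$.

The interval $(\frac14,\frac12)$ contains at least $1/(64h)$ disjoint open windows of length $8h$. Choose one in which the expected number of observations is at most $64hN$. Let $s_0$ be its center, and let $n_l$ be the expected number of its observations that come from cell $l$. Put $\psi(s)=\max\{h-|s-s_0|/4,0\}$. Draw independent uniform signs $\xi_l$, and use Bernoulli outcomes with
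\[
\mu_{0l}(s)=\frac12-\frac s4,\qquad \mu_{1l}(s)=\frac34-\frac s4+\xi_l\psi(s).
\]
These means satisfy Assumption~\ref{as:opp} and lie in $[\frac14,\frac34]$. Welfare is
\[
U(\bpi)=\frac12+\psi(\bar\pi)\sum_lp_l\pi_l\xi_l.
\]

Treating nobody gives $\frac12$. With probability at least $\frac12$, the cells with $\xi_l=1$ have total share at least $\frac12$. In that event, treat them one by one until exposure first reaches $s_0$. The overshoot is at most $p_1\le2h$, so $\psi(\bar\pi)\ge h/2$ and welfare is at least $\frac12+h/8$. Thus $E\max U\ge\frac12+h/16$.

For any rule,
\[
EU(\delta)\le\frac12+h\sum_lp_l\,E\big|E[\xi_l\mid\text{data}]\big|.
\]
The $l$-th expectation is the total variation distance between the laws of the data given $\xi_l=1$ and given $\xi_l=-1$. By convexity and Pinsker's inequality, it is at most $(\frac{32}3h^2n_l)^{1/2}$. Jensen's inequality and $p_l\le2/L$ then bound the sum by
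\[
\Big(\frac{32}3h^2\cdot\frac2L\cdot64hN\Big)^{1/2}\le\Big(\frac{4096}{3\cdot112^3}\Big)^{1/2}\le\frac1{32}.
\]
The average regret is therefore at least $h/16-h/32=h/32$. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:slope}}
Put $d=\sqrt\eps/\Lambda$, so that $d\le\eps$.

(i) We modify the proof of Theorem~\ref{thm:lower}(i). Take $M_\Lambda(\eps)$ sets whose exposures are $2d$-separated. At least half of them contain $j$, or at least half do not. In the second case add $j$ to each set of that half. This gives a family $\mathcal A$ of at least $M_\Lambda(\eps)/2$ sets containing $j$ for which the windows $(s_A-d,s_A+d)$ are disjoint.

Let $f_1$ equal one up to $s_A$, equal zero from $s_A+d$ on, and be linear in between. Let $f_0(s)=f_1(s+d)$. The means have slope at most $J/d\le\Lambda$ in absolute value, and the two states differ only inside the window. Step~1 is unchanged, because $f_1(s_A)=1$, $f_0=0$ on $[s_A,1]$, and $f_0(s_A-\gamma p_j)=1$. Step~2 applies to the event that the design misses the window.

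(ii) Partition $[0,\infty)$ into half-open intervals of length $1/(m\Lambda)$. Let $H_\Lambda\le m\Lambda+1$ be the number of them that contain a critical exposure. In part (a) of the design, use the largest element of $\mathcal S_{tl}$, if any, in each of these intervals. Case~1 of the proof of Theorem~\ref{thm:upper} is unchanged. In Case~2 the rounded exposures exceed $s(z')$ by at most $1/(m\Lambda)$, which costs at most a further $1/m$.

If $K=2$, every critical exposure is within $2d$ of a point of a maximal $2d$-separated set of critical exposures. Such a set has at most $M_\Lambda(\eps)$ points. An interval of length $4d$ meets at most $4dm\Lambda+2\le4m+2$ intervals of the partition. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:seq}}
Let $\ell=L$, $\eta=\eps/13$, $D=\lceil L\log_2K\rceil$ and $B=2L(2+D/\eta)$. To \emph{probe} a stratum means to average $\lceil\log(2B/\eta)/(2\eta^2)\rceil$ fresh observations from it.

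For each $(t,l)$, sort $\mathcal S_{tl}$, which has at most $K^L$ elements. The first wave probes its two ends, which define the initial interval. Each later wave considers the current intervals that contain an unprobed element and whose estimated drop in $\mu_{tl}$ exceeds $3\eta$. It splits each of them by probing the middle element, up to a cap of $1/\eta$ splits for each $(t,l)$. We stop after $D$ such waves, so there are at most $B$ probes. This gives the stated sample size.

By Hoeffding's inequality, applied conditionally to each probe, all probes are accurate to within $\eta$ with probability at least $1-\eta$. On this event, an interval that qualifies for a split has a true drop greater than $\eta$. The total drop is at most one, so the cap never binds. After $D$ rounds of halving, every unprobed element lies in an interval whose true drop is at most $5\eta$. Estimating each mean by the nearest probe at or above it gives an error of at most $6\eta$. The policy with the largest estimated welfare then has regret at most $12\eta$. Expected regret is at most $13\eta=\eps$. \hfill$\square$

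\paragraph{Proof of Theorem~\ref{thm:exact}}
(i) For the lower bound, apply Theorem~\ref{thm:lower}(i) with $\eps=\gamma p_L$, for which $M(\eps)=2^L$.

For the upper bound, take $\eps=(1+1/L)\gamma p_1$, so that no cell is large and $H(\eps)=1$. Let
\[
\omega=\min\Big\{L,\Big(\frac N{L^4\log L}\Big)^{1/2}\Big\}\to\infty,\qquad m=\lceil\omega L\rceil,\qquad\ell=L.
\]
Then $G=O(\omega L^2)$ and $G\log G/N=O(1/(\omega L^2))$. Hence \eqref{eq:upper} equals $(1+o(1))\gamma/L$.

\smallskip
(ii) Put $\eps_N=\gamma\kappa(\log_2N)^{-\alpha}$. For each fixed $\lambda>0$,
\begin{equation}\label{eq:j}
j(\lambda\eps_N)\sim\lambda^{-1/\alpha}\log_2N.
\end{equation}
If $\lambda<1$, then $N/M(\lambda\eps_N)\to0$, and Theorem~\ref{thm:lower}(i) gives $\liminf\RN/\eps_N\ge\lambda$.

Now let $\lambda>1$ and $\eps=\lambda\eps_N$, and write $j=j(\eps)$ and $r=r(\eps)$. By \eqref{eq:j}, $\limsup r/j\le q^{-1/\alpha}$ for every fixed $q$. Hence $r=o(j)$, and
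\[
\sum_{i=0}^r\binom ji(K-2)^i\le K^r(ej/r)^r=2^{o(j)}.
\]
By \eqref{eq:H}, $H(\eps)\le N^{\lambda^{-1/\alpha}+o(1)}$. Take $\ell=m=\lceil\exp\sqrt{\log N}\rceil$. Then $1/m$ and $\sum_{l>\ell}p_l$ are both $o(\eps_N)$. Moreover $G\le N^{\lambda^{-1/\alpha}+o(1)}$, so the last term of \eqref{eq:upper} is at most a negative power of $N$. Thus $\limsup\RN/\eps_N\le\lambda$. Let $\lambda\to1$ from each side.

\smallskip
(iii) Put $\eps=\lambda\gamma/\log_2N$. If $\lambda<1$, fix $\lambda'\in(1,\min\{2,1/\lambda\})$ and let $k=\lceil\lambda'\log_2N\rceil$. For large $N$ we have $k\le L$ and $k\eps/\gamma<1$. The share vectors with at least $k$ shares above $\eps/\gamma$ therefore form a nonempty relatively open set, which contains one with distinct subset sums. For this vector $N/M(\eps)\le N/2^k\to0$, and Theorem~\ref{thm:lower}(i) gives $\RN\ge(1-o(1))\eps$.

If $\lambda>1$, every share vector has $j(\eps)\le\gamma/\eps$, so $M(\eps)\le N^{1/\lambda}$. Since $j(q\eps)\le\gamma/(q\eps)$, the choice $q=\lceil\sqrt{\gamma/\eps}\rceil$ gives $r(\eps)=O(\sqrt{\log N})$. The sum in \eqref{eq:H} is then at most $(1+Kj(\eps))^{r(\eps)}=N^{o(1)}$. With $\ell=L$ and $m=\lceil\log^2N\rceil$, we get $G\le N^{1/\lambda+o(1)}$ uniformly in the shares. Hence \eqref{eq:upper} is $(1+o(1))\eps$. Let $\lambda\to1$ from each side.

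In (ii) and (iii), letting $\lambda$ decrease to one slowly enough gives a single sequence of designs and rules that attains the limit. \hfill$\square$

\begin{thebibliography}{99}
\bibitem[Ananth(2026)]{ananth2026}
Ananth, A. (2026). Optimal treatment assignment rules on networked populations. arXiv:2610.32735.

\bibitem[Baird et al.(2018)]{baird2018}
Baird, S., J.~A. Bohren, C. McIntosh, and B. \"Ozler (2018). Optimal design of experiments in the presence of interference. \emph{Review of Economics and Statistics} 100, 844--860.

\bibitem[Cesa-Bianchi et al.(2019)]{cesa2019}
Cesa-Bianchi, N., T. Cesari, and V. Perchet (2019). Dynamic pricing with finitely many unknown valuations. In \emph{Proceedings of Algorithmic Learning Theory}.

\bibitem[Cr\'epon et al.(2013)]{crepon2013}
Cr\'epon, B., E. Duflo, M. Gurgand, R. Rathelot, and P. Zamora (2013). Do labor market policies have displacement effects? Evidence from a clustered randomized experiment. \emph{Quarterly Journal of Economics} 128, 531--580.

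\bibitem[Dantzig(1957)]{dantzig1957}
Dantzig, G.~B. (1957). Discrete-variable extremum problems. \emph{Operations Research} 5, 266--288.

\bibitem[Han, Owusu, and Shin(2022)]{han2022}
Han, S., J. Owusu, and Y. Shin (2022). Statistical treatment rules under social interaction. arXiv preprint.

\bibitem[Ibarra and Kim(1975)]{ibarra1975}
Ibarra, O.~H. and C.~E. Kim (1975). Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM} 22, 463--468.

\bibitem[Kitagawa and Tetenov(2018)]{kitagawa2018}
Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.

\bibitem[Kleinberg and Leighton(2003)]{kleinberg2003}
Kleinberg, R. and T. Leighton (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{Proceedings of the 44th IEEE Symposium on Foundations of Computer Science}.

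\bibitem[Maiti, Xu, and Jamieson(2026)]{maiti2026}
Maiti, A., Y. Xu, and K. Jamieson (2026). On the power of adaptivity for $\eps$-best arm identification in linear bandits. arXiv:2605.15663.

\bibitem[Manski(2004)]{manski2004}
Manski, C.~F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica} 72, 1221--1246.

\bibitem[Manski(2010)]{manski2010}
Manski, C.~F. (2010). Vaccination with partial knowledge of external effectiveness. \emph{Proceedings of the National Academy of Sciences} 107, 3953--3960.

\bibitem[Manski(2013)]{manski2013}
Manski, C.~F. (2013). Identification of treatment response with social interactions. \emph{Econometrics Journal} 16, S1--S23.

\bibitem[Stoye(2009)]{stoye2009}
Stoye, J. (2009). Minimax regret treatment choice with finite samples. \emph{Journal of Econometrics} 151, 70--81.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

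\bibitem[Viviano(2019)]{viviano2019}
Viviano, D. (2019). Policy targeting under network interference. arXiv preprint.

\bibitem[Wang et al.(2026)]{wang2026}
Wang, X., H. Bastani, O. Bastani, and Z. Ren (2026). Learning to target with network interference. arXiv:2605.27794.
\end{thebibliography}

\end{document}
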